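# THE EXACT NUMBER OF EIGENVALUES IN UNIFORM BOUNDS FOR DEGENERATE U-STATISTICS

Claude

*Autonomous unpublished manuscript*

Consider the U-statistic

$$T=N^{-1}\sum_{1\le j<k\le N}\phi(X_j,X_k)+N^{-1/2}\sum_{1\le j\le N}\phi_1(X_j)$$

of i.i.d. observations, with a degenerate symmetric kernel $\phi$ and a centered $\phi_1$. Let $\Delta_N$ be the uniform error of its one-term Edgeworth approximation. Bentkus and Götze bounded $N\Delta_N$ in terms of third and fourth moments and of the thirteenth eigenvalue of $\phi$, or the ninth if third moments vanish. They suggested five as the optimal number. We prove that, for bounds of this kind, the exact number is nine. Among statistics whose normalized moments are bounded and whose normalized $s$th eigenvalue is bounded away from zero, the largest value of $\Delta_N$ has order

$$N^{-s/8}\quad(s=5,6,7),\qquad N^{-1}\log N\quad(s=8),\qquad N^{-1}\quad(s=9).$$

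The lower bounds hold with $\phi_1=0$ and vanishing third moments. They concern estimates uniform in the kernel, and do not exclude the rate $\mathscr O(N^{-1})$ for a fixed kernel of rank five to eight.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Degenerate U-statistics, lower bounds, Edgeworth expansions, eigenvalues, convergence rates.

## 1. Introduction

Throughout, $X,\bar X,X_1,X_2,\dots$ are i.i.d. observations in a measurable space $\mathscr X$. Take a real measurable function $\phi_1$ and a real measurable symmetric kernel $\phi$, with $\mathbf E\phi_1(X)=0$ and $\mathbf E\phi(x,X)=0$ for all $x$. We study

$$T=\frac1N\sum_{1\le j<k\le N}\phi(X_j,X_k)+\frac1{\sqrt N}\sum_{1\le j\le N}\phi_1(X_j).\tag{1.1}$$

We ask how many eigenvalues of $\phi$ must enter an explicit error bound of order $N^{-1}$ for the distribution of $T$.

The notation follows Bentkus and Götze (1999), cited below as BG. Put

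$$\beta_p=\mathbf E|\phi_1(X)|^p,\quad\gamma_p=\mathbf E|\phi(X,\bar X)|^p,\quad\sigma^2=\gamma_2,\quad\gamma_{2,2}=\mathbf E\big(\mathbf E\{\phi^2(X,\bar X)\mid X\}\big)^2,$$

so that $\gamma_{2,2}\le\gamma_4$. We assume that $0<\sigma<\infty$ and

$$K=\frac{\beta_4}{\sigma^4}+\frac{\gamma_3}{\sigma^3}+\frac{\gamma_{2,2}}{\sigma^4}<\infty.\tag{1.2}$$

Let $q_1,q_2,\dots$, with $|q_1|\ge|q_2|\ge\cdots$, be the eigenvalues of the operator $\mathbb Qf(x)=\mathbf E\phi(x,X)f(X)$, and let $e_j$ be orthonormal eigenfunctions. Write $\phi_1=\sum_{j\ge0}a_je_j$, where $\mathbb Qe_0=0$. For a sequence $G=(\eta_j)$ of independent standard normal variables, the limit of $T$ in distribution is

$$T_0=\tfrac12\sum_{j\ge1}q_j(\eta_j^2-1)+\sum_{j\ge0}a_j\eta_j.$$

Let $F$ and $F_0$ be the distribution functions of $T$ and $T_0$. With $\mathrm e\{x\}=\exp\{ix\}$ and $\phi(x,G)=\sum_jq_je_j(x)\eta_j$, the Edgeworth correction is given by

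$$\hat F_1(t)=\frac{(it)^3}{6\sqrt N}\mathbf E\big(\phi_1(X)+\phi(X,G)\big)^3\mathrm e\{tT_0\},\qquad F_1(x)=\frac i{2\pi}\int_{\mathbb R}\mathrm e\{-xt\}\hat F_1(t)\frac{dt}t.\tag{1.3}$$

We shall see that the integral converges absolutely if $q_5\ne0$. If $\phi_1=0$, then $F_1=0$. Set

$$\Delta_N=\sup_x|F(x)-F_0(x)-F_1(x)|.$$

The letters $c,c_0,c_1,\dots$ stand for positive absolute constants. Theorem 1.1 of BG gives

$$\Delta_N\le\exp\{c\sigma/|q_{13}|\}\,(K+\beta_3^2/\sigma^6)/N.\tag{1.4}$$

Under the additional condition

$$\mathbf E\phi_1^k(X)\phi^{3-k}(X,x)=0\quad\text{for }0\le k\le3\text{ and all }x,\tag{1.5}$$

it gives

$$\Delta_N\le\exp\{c\sigma/|q_9|\}\,K/N.\tag{1.6}$$

BG considered their eigenvalue condition unlikely to be optimal and proposed $q_5\neq0$, by analogy with the lattice point problem. Our first result shows that the factor $\exp\{c\sigma/|q_9|\}$ in (1.6) cannot be replaced by any function of $\sigma/|q_8|$. For $u>0$, write

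$$\Psi_s(u)=u^{s/8}\quad(1\le s\le7),\qquad\Psi_8(u)=u\log(2+1/u),\qquad\Psi_9(u)=u.$$

**THEOREM 1.1.** *Let $1\le s\le8$ and $0<\delta\le c_0$. There exist $X$ and $\phi$, depending only on $s$ and $\delta$, such that the statistic (1.1) with $\phi_1=0$ satisfies (1.5), $|q_s|\ge\sigma/3$, $\gamma_4\le c_1\sigma^4$ and*

$$\Delta_N\ge c_2\frac{\Psi_s(\delta)}{N\delta}\qquad\text{for all }N\ge1/\delta.\tag{1.7}$$

*In particular, $\Delta_N\ge c_2\Psi_s(1/N)$ when $\delta=1/N$.*

Since $\Psi_8(\delta)/\delta\to\infty$ as $\delta\to0$, even $\liminf_NN\Delta_N$ admits no bound in terms of $\sigma/|q_8|$ and $\gamma_4/\sigma^4$.

The second result shows that these examples have the worst possible order for $5\le s\le 8$.

**THEOREM 1.2.** *Let $5\le s\le9$. Assume (1.2) and $q_s\ne0$. Then*

$$\Delta_N\le c\,(\sigma/|q_s|)^{c}\,\Psi_s(K/N).\tag{1.8}$$

For $s=9$ this lowers thirteen to nine in (1.4) and removes the term $\beta_3^2$. Condition (1.5) is not needed.

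**COROLLARY 1.3.** *Let $5\le s\le9$ and fix $A\ge c_3$. As $N\to\infty$, the supremum of $\Delta_N$ over all statistics (1.1) with $\sigma/|q_s|\le A$ and $K\le A$ has exact order $\Psi_s(1/N)$.*

For $s=9$ the lower bound in the corollary is Example 1.3 of BG. The rest follows from the two theorems.

With at most seven eigenvalues, longer expansions do not restore the rate $N^{-1}$, and neither do moderately stronger moment assumptions.

**THEOREM 1.4.** *Let $p\ge4$, and let $k\ge2$ and $1\le s<4p/(p-2)$ be integers. For all sufficiently large $N$ there are a bilinear kernel $\phi$ on $\mathbb R^{s+2}$ and two symmetric laws of $X$, all depending on $N$, with the following properties. The laws have the same mixed moments up to order $k$. Under each of them $|q_s|\ge\sigma/3$ and $\gamma_p\le c_1(p,k)\sigma^p$. The distribution functions $F^+,F^-$ of the two statistics (1.1) with $\phi_1=0$ satisfy*

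$$\sup_x|F^+(x)-F^-(x)|\ge c_2(p,k)\,N^{-s(p-2)/(4p)}.$$

Any approximation determined by $N$, the kernel and the moments up to order $k$ therefore has an error at least of this order for one of the two laws. In particular, a bound of order $N^{-1}$ in terms of $\sigma/|q_5|$ and $\gamma_p/\sigma^p$ is impossible for $4\le p<10$.

Our examples have indefinite kernels of rank $s+2$, whose last two eigenvalues are small. They give no lower bound for nonnegative definite kernels, or for a fixed kernel of rank $s$. We have not optimized the exponent in (1.8).

We turn to earlier work. For nondegenerate quadratic forms of normalized sums in $\mathbb R^d$, Götze and Zaitsev (2014) proved the rate $\mathscr O(N^{-1})$ for $d\ge5$, with constants depending on the covariance. Their moment condition controls the diagonal $\phi(X,X)$, which (1.2) does not. For balls with arbitrary centers in Hilbert space, the bounds of Nagaev and Chebotarev (2005) and Ulyanov and Götze (2011) involve thirteen and twelve eigenvalues. Section 2 of Götze and Zaitsev (2014) reports on these bounds and on the accompanying lower bounds of Götze and Ulyanov. We do not treat those statistics. For U-statistics, Zubayraev (2012) replaced the exponential dependence on the eigenvalues by a power dependence. To our knowledge, the number thirteen in (1.4) had not been lowered.

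The idea of perturbing a Gaussian quadratic form by a small, rarely nonzero coordinate is due to Senatov; see Senatov (1998). Huang and Orbanz (2024) used it, through a linear term, to obtain the error $N^{-1/12}$ for U-statistics with one eigenvalue and three moments. Liu, Liu, Shao, Shi and Xu (2026) found the sharp rate $N^{-\min\{r,3\}/6}$ for a fixed kernel of rank $r$ with $\gamma_3<\infty$. These results concern errors of order at least $N^{-1/2}$. We place the sparse coordinate in an off-diagonal block of the kernel, so no linear term is needed. The logarithm at $s=8$ comes from taking five positive and three negative leading eigenvalues.

The obstruction occurs at frequencies $|t|\le N^{1/4}$. For the high frequencies, which are the ones related to lattice points, five eigenvalues suffice (Lemma 4.1).

The number thirteen in (1.4) is caused by terms such as $t^6\beta_3^2/N$ in the expansion of the characteristic function. If the linear and quadratic parts are independent, then $t^6\beta_3^2\le t^4\beta_4\cdot t^2\beta_2$, and the last factor is absorbed by $\exp\{-t^2\beta_2/2\}$. The main work in Theorem 1.2 is to obtain this gain for arbitrary statistics, and for the remainder of the expansion. To do so we replace $X$ by a vector which has a Gaussian component and nearly the same first three moments. Moment matching of this kind is a known device; see Zhilova (2022).

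Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 derives Theorem 1.2 from two lemmas, which are proved in Sections 5 and 6.

## 2. Notation and reduction to finite dimension

We write $A\ll B$ for $A\le cB$, and $\hat F$ for the Fourier–Stieltjes transform of $F$. The symbol $|\cdot|$ denotes Euclidean and operator norms. The product $\langle x,y\rangle=\sum x_jy_j$ is bilinear, also for complex vectors. Auxiliary random elements are independent unless stated otherwise.

In Sections 4–6 we normalize $\sigma=1$, fix $1\le s\le9$ with $q_s\ne0$, and put

$$n=N/K,\qquad\varkappa=\varkappa(t)=(1+|t|)^{-s/2}.$$

Note that $K\ge2$. In those sections $A\lesssim B$ means $A\le c|q_s|^{-c}B$.

It suffices to prove the upper bounds for finite $\mathscr X$. To see this, choose increasing finite $\sigma$-fields such that the conditional expectations of $\phi_1$ and $\phi$ converge to these functions in $L^4$ and $L^3$, respectively. Degeneracy is preserved, the moments $\beta_4,\gamma_3,\gamma_{2,2}$ do not exceed their original values, and $\sigma$ and $|q_s|$ converge. Realize $T_0$ and $\phi(x,G)$ as Wiener–Itô integrals on one probability space. Then $T$ and $T_0$ converge in $L^2$, and $\hat F_1$ converges pointwise. The bound (4.3) below passes to the limit, and for $s\ge5$ it gives uniform convergence of $F_1$. As $\Psi_s$ is continuous and increasing, (1.8) passes to the limit too.

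For finite $\mathscr X$, choose an orthonormal eigenbasis of the centered functions. As in Section 2 of BG, we may then regard $X$ as a bounded vector in $\mathbb R^d$ with mean zero and identity covariance $\mathbb I$. In this representation

$$\phi(x,y)=\langle\mathbb Qx,y\rangle,\qquad\phi_1(x)=\langle a,x\rangle,\qquad\gamma_{2,2}=\mathbf E|\mathbb QX|^4,$$

the matrix $\mathbb Q$ is diagonal, and $G$ is standard normal in $\mathbb R^d$. No constant will depend on $d$.

## 3. Lower bounds

Let $1\le s\le8$ and $0<\varepsilon\le1/4$. Choose signs $q_1,\dots,q_s=\pm1$ whose sum $l$ equals $1$ or $2$. On $\mathbb R^{s+2}$ define

$$\phi(x,y)=\sum_{j=1}^sq_jx_jy_j+\varepsilon(x_{s+1}y_{s+2}+x_{s+2}y_{s+1}),\qquad\phi_1=0.$$

Let $X=(\eta_1,\dots,\eta_{s+1},\xi)$ have independent coordinates, where $\xi$ is symmetric with variance one. The nonzero eigenvalues are $q_1,\dots,q_s,\varepsilon,-\varepsilon$, so $1\le\sigma\le3$. Condition (1.5) holds by symmetry, and

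$$\gamma_p\le c(p)\big(1+\varepsilon^p\mathbf E|\xi|^p\big).\tag{3.1}$$

Let $Z=N^{-1/2}(\xi_1+\dots+\xi_N)$, let $\eta$ be standard normal, and put

$$f_s(t)=\mathrm e\{-lt/2\}\prod_{j=1}^s(1-itq_j)^{-1/2},\qquad\chi(u)=\mathbf E\,\mathrm e\{u\eta Z\}=\mathbf E\exp\{-u^2Z^2/2\}.$$

Let $\chi_0$ be the function $\chi$ for a standard normal $Z$. Then $\hat F_0(t)=f_s(t)\chi_0(\varepsilon t)$.

**LEMMA 3.1.** *For $N\geq 4$ and $|t|\le\sqrt N$ we have $\hat F(t)=f_s(t)\big(\chi(\varepsilon t)+\mathscr O(t^2/N)\big)$, with an absolute constant.*

*Proof.* The statistic is a sum of $s+1$ independent parts. For $j\le s$, an orthogonal change of variables shows that the $j$th part has characteristic function

$$\big(1-itq_j(1-1/N)\big)^{-1/2}(1+itq_j/N)^{-(N-1)/2}.$$

Divide this by $(1-itq_j)^{-1/2}\mathrm e\{-tq_j/2\}$. The logarithm of the quotient is

$$\frac{itq_j}{2N}\Big(1-\frac1{1-itq_j}\Big)+\mathscr O(t^2/N)=\mathscr O(t^2/N).$$

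Given $\xi_1,\dots,\xi_N$, the last part is centered normal with variance $\varepsilon^2W$, where

$$W=N^{-2}\sum_j(\sqrt NZ-\xi_j)^2=(1-2/N)Z^2+N^{-2}\sum_j\xi_j^2.$$

Since $\mathbf E|W-Z^2|\le3/N$, its characteristic function is $\chi(\varepsilon t)+\mathscr O(t^2/N)$. □

**LEMMA 3.2.** *Let $F^\pm$ be distribution functions with finite means. Suppose that, with a function $D\ge0$,*

$$\hat F^+(t)-\hat F^-(t)=f_s(t)\big(D(\varepsilon t)+\mathscr O(t^2/N)\big)\qquad\text{for }0\le t\le1/\varepsilon.$$

*Then*

$$\sup_x|F^+(x)-F^-(x)|\ge c_4\int_1^{1/(2\varepsilon)}\frac{D(\varepsilon t)}{t^{s/2}}\frac{dt}t-\frac{c_5}N\Big(1+\varepsilon^{s/2-2}\log\frac1\varepsilon\Big).\tag{3.2}$$

*Proof.* Convolve $F^--F^+$ with the probability density whose characteristic function is $(1-\varepsilon|t|)_+$. This does not increase the supremum norm. By Fourier inversion, the value of the convolution at $-l/2$ is

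$$\frac1\pi\int_0^{1/\varepsilon}\operatorname{Im}\big[\mathrm e\{lt/2\}(\hat F^+(t)-\hat F^-(t))\big](1-\varepsilon t)\frac{dt}t.$$

We have

$$\operatorname{Im}\big[\mathrm e\{lt/2\}f_s(t)\big]=(1+t^2)^{-s/4}\sin\big(\tfrac l2\arctan t\big).$$

Because $l\in\{1,2\}$, this is nonnegative for $t\ge0$ and is $\gg t^{-s/2}$ for $t\ge1$. That gives the first term of (3.2). The remainder contributes at most $cN^{-1}\int_0^{1/\varepsilon}t(1+t)^{-s/2}dt$, which gives the second. □

*Proof of Theorem 1.1.* Take $\varepsilon=\delta^{1/4}$ and $\xi=\delta^{-1/2}(\Pi-\bar\Pi)$, where $\Pi,\bar\Pi$ are independent Poisson variables with mean $\delta/2$. Then $\mathbf E\xi^4=\delta^{-1}+3$, so $\gamma_4\ll1$ by (3.1).

Put $\lambda=N\delta\ge1$ and $g(y)=\cos y-1+y^2/2$. Then $g\ge0$, and $g(y)\ge y^4/30$ for $|y|\le1$. Moreover,

$$\mathbf E\,\mathrm e\{vZ\}=\exp\{-v^2/2+\lambda g(v/\sqrt\lambda)\}\ge e^{-v^2/2}\big(1+\lambda g(v/\sqrt\lambda)\big).$$

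Substitute $v=u\eta$ and average over $\eta$. It follows that $D=\chi-\chi_0$ is nonnegative. Keeping only the event $|\eta|\le1$ gives $D(u)\gg u^4/\lambda$ for $0\le u\le1$. Thus $D(\varepsilon t)\gg t^4/N$ for $0\le t\le1/\varepsilon$.

Since $1/\varepsilon\le\sqrt N$ and $F_1=0$, Lemmas 3.1 and 3.2 yield

$$N\Delta_N\ge c\int_1^{1/(2\varepsilon)}t^{3-s/2}dt-c_5\Big(1+\varepsilon^{s/2-2}\log\frac1\varepsilon\Big).$$

The integral has order $\varepsilon^{s/2-4}$ for $s\le7$ and order $\log(1/\varepsilon)$ for $s=8$. In both cases this is the order of $\Psi_s(\delta)/\delta$, and it dominates the second term when $c_0$ is small. □

*Proof of Theorem 1.4.* Expand $(1-\cos v)^k=\sum_{j=1}^kb_j(1-\cos jv)$. Separating the coefficients by sign, write

$$(1-\cos v)^k=g^-(v)-g^+(v),$$

where $g^\pm$ are combinations of the functions $1-\cos jv$ with nonnegative coefficients. Their derivatives at zero agree up to order $2k-1$. Denote the common second derivative by $b>0$.

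Let $\xi^\pm$ be the symmetric compound Poisson variables with characteristic functions $\exp\{-g^\pm(\sqrt Nv)/(bN)\}$. They have variance one and equal moments up to order $2k-1$. Their jumps are bounded by $k\sqrt N$ and have total intensity at most $c(k)/N$. Hence $\mathbf E|\xi^\pm|^p\le c(p,k)N^{p/2-1}$. With $\varepsilon=N^{1/p-1/2}$, the bound on $\gamma_p$ follows from (3.1).

By Lemma 3.1, Lemma 3.2 applies with

$$D(u)=\mathbf E\big[\exp\{-g^+(u\eta)/b\}-\exp\{-g^-(u\eta)/b\}\big].$$

This function does not depend on $N$, and it is continuous and positive for $u>0$. The integral in (3.2) is therefore at least $c(k)\varepsilon^{s/2}$. The subtracted term is $o(\varepsilon^{s/2})$, because $N\varepsilon^2$ and $N\varepsilon^{s/2}$ are positive powers of $N$. □

## 4. Proof of Theorem 1.2

From now on we use the conventions of Section 2.

**LEMMA 4.1.** *Let $n\ge1$ and $N/20\le M\le N$. Let $(Z_j,f_j)$, $j\le M$, be independent random elements of $\mathbb R^d\times\mathbb R$. Assume that the $Z_j$ are identically distributed, with mean zero and identity covariance, and that*

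$$\mathbf E|\phi(Z_1,Z_2)|^3+\mathbf E|\mathbb QZ_1|^4\ll K.$$

*Then $T_*=N^{-1}\sum_{j<k\le M}\phi(Z_j,Z_k)+\sum_{j\le M}f_j$ satisfies*

$$|\mathbf E\,\mathrm e\{tT_*\}|\lesssim\varkappa(t)\qquad\text{for }|t|\le\sqrt n.\tag{4.1}$$

*If $s\ge5$, then also*

$$\int_{\sqrt n}^n|\mathbf E\,\mathrm e\{tT_*\}|\frac{dt}t\lesssim\frac1n.\tag{4.2}$$

**LEMMA 4.2.** *For all $t$,*

$$|\hat F_0(t)|\lesssim\varkappa(t),\qquad|\hat F_1(t)|\lesssim n^{-1/2}t^2\varkappa(t).\tag{4.3}$$

*If $n\ge100$ and $|t|\le n^{1/4}$, then*

$$|\hat F(t)-\hat F_0(t)-\hat F_1(t)|\lesssim n^{-1}(t^2+t^4)\varkappa(t).\tag{4.4}$$

*Proof of Theorem 1.2.* If $n<100$, then (4.3) gives $\Delta_N\lesssim1+n^{-1/2}\ll\Psi_s(1/n)$.

Let $n\ge100$. We use the following consequence of the inequality of Prawitz (1972), recorded as (4.10) in BG. For any distribution function $F$ and any $B>0$,

$$\Big|F(x)-\frac12-\frac i{2\pi}\,\mathrm{V.P.}\!\int_{-B}^B\mathrm e\{-xt\}\hat F(t)\frac{dt}t\Big|\le\frac1B\int_{-B}^B|\hat F(t)|\,dt.\tag{4.5}$$

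Take $B=n$ and invert $\hat F_0$ and $\hat F_1$ exactly. Then

$$\Delta_N\ll\int_0^{n^{1/4}}|\hat F-\hat F_0-\hat F_1|\frac{dt}t+\int_{n^{1/4}}^n|\hat F|\frac{dt}t+\int_{n^{1/4}}^\infty\big(|\hat F_0|+|\hat F_1|\big)\frac{dt}t+\frac1n\int_0^n|\hat F|\,dt.$$

By (4.4), the first term is

$$\lesssim\frac1n\int_0^{n^{1/4}}(t+t^3)(1+t)^{-s/2}dt\ll\Psi_s(1/n).$$

By (4.1) and (4.2), the second term is $\lesssim n^{-s/8}+n^{-1}$ and the fourth is $\lesssim n^{-1}$. By (4.3), the third is $\lesssim n^{-s/8}$. □

**REMARK 4.3.** For $s\le4$ we omit the correction and take $B=\sqrt n$ in (4.5). Lemma 4.2 gives $|\hat F-\hat F_0|\lesssim n^{-1/2}t^2\varkappa$ for $|t|\le n^{1/4}$. For $n\ge100$, the same integration then yields $\sup|F-F_0|\lesssim n^{-s/8}$ if $s\le3$, which matches Theorem 1.1. If $s=4$, it yields $n^{-1/2}\log n$, and a logarithmic gap remains.

## 5. Bounds for characteristic functions

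In this section we prove Lemma 4.1. The discretization follows Section 6 of BG. We use Hölder's inequality where BG use the arithmetic–geometric mean inequality, so that the square root of each theta series can be integrated separately. The integration follows the method of Götze and Zaitsev (2014).

For a lattice $\Lambda\subset\mathbb R^{2s}$, let $\alpha(\Lambda)$ be the supremum of the reciprocal covolumes of its sublattices of all ranks, the zero sublattice having covolume one. By the theory of successive minima, a centered ball of radius $\rho\ge1$ contains $\ll\rho^{2s}\alpha(\Lambda)$ points of $\Lambda$.

The group $SL(2,\mathbb R)$ acts on $\mathbb R^s\times\mathbb R^s$ by scalar blocks. Put

$$\mathbb D_\rho=\begin{pmatrix}\rho&0\\0&1/\rho\end{pmatrix},\qquad\mathbb U_x=\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad\mathbb K_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

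We need the following result of Götze and Margulis. It is Lemma 8.2 of Götze and Zaitsev (2014) with exponent $1/2$; see also Buterus, Götze, Hille and Margulis (2022). *For $s\ge5$, $\rho\ge1$ and every lattice $\Lambda\subset\mathbb R^{2s}$,*

$$\int_0^{2\pi}\alpha(\mathbb D_\rho\mathbb K_\theta\Lambda)^{1/2}d\theta\le c(s)\,\rho^{s/2-2}\alpha(\Lambda)^{1/2}.\tag{5.1}$$

**LEMMA 5.1.** *Let $r\ge1$, and let $\mathbb A$ be a real $s\times s$ matrix with $|\mathbb A|,|\mathbb A^{-1}|\le b\lesssim1$. Put*

$$\Theta_{\mathbb A}(u)=r^{-s}\sum_{v,w\in\mathbb Z^s}\exp\{-|v|^2/r^2-r^2|u\mathbb Av+w|^2\}.$$

*Then $\Theta_{\mathbb A}(u)\lesssim(r^2u)^{-s}$ for $0<u\le1/r$. If $s\ge5$, then $\int_{1/r}^1\Theta_{\mathbb A}(u)^{1/2}\,du/u\lesssim r^{-2}$.*

*Proof.* For $u\le1/r$ we have $|w|\le|u\mathbb Av+w|+b|v|/r$. Each summand is therefore at most

$$\exp\Big\{-\frac{|w|^2}{4b^2}-\frac{r^2u^2}{2b^2}\big|v+u^{-1}\mathbb A^{-1}w\big|^2\Big\}.$$

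Summing over $v$ and then over $w$ proves the first assertion.

Now let $\Lambda=\mathbb A^{-1}\mathbb Z^s\times\mathbb Z^s$ and $\Lambda_u=\mathbb D_r\mathbb U_u\Lambda$. Then

$$\Theta_{\mathbb A}(u)\le r^{-s}\sum_{y\in\Lambda_u}\exp\{-|y|^2/b^2\}\lesssim r^{-s}\alpha(\Lambda_u).$$

Fix $u_0\in[1/r,1]$ and write $u=u_0+u_0^2x$ with $0\le x\le1$. We have $\Lambda_u=\mathbb D_{ru_0}\mathbb U_x\Lambda'$, where

$$\Lambda'=\{(w/u_0+v,\ u_0v):\ w\in\mathbb A^{-1}\mathbb Z^s,\ v\in\mathbb Z^s\}.$$

Every nonzero $y=(y_1,y_2)\in\Lambda'$ has $|y|\ge1/(2b)$. Indeed, if $w\ne0$, then $|u_0y_1-y_2|=|w|\ge1/b$. If $w=0$, then $|y_1|=|v|\ge1$. Minkowski's theorem now gives $\alpha(\Lambda')\lesssim1$.

For $x=\tan\theta$ with $0\le\theta\le\pi/4$, the matrix $\mathbb U_x\mathbb K_\theta^{-1}$ is lower triangular and bounded. It remains bounded after conjugation by $\mathbb D_{ru_0}$, since $ru_0\geq1$. Hence $\alpha(\Lambda_u)\ll\alpha(\mathbb D_{ru_0}\mathbb K_\theta\Lambda')$. By (5.1), the mean of $\Theta_{\mathbb A}^{1/2}$ over $[u_0,u_0+u_0^2]$ is $\lesssim r^{-2}u_0^{s/2-2}$.

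Cover $[1/r,1]$ by consecutive intervals of this form. The required integral is then $\lesssim r^{-2}\int_0^2u^{s/2-3}du\ll r^{-2}$. □

*Proof of Lemma 4.1.* Both assertions are trivial if $n\lesssim1$. We may thus assume $n\ge c|q_s|^{-c}$ with $c$ large.

*Discretization.* Let $m=\lceil K\rceil$ and $L=\lfloor M/(2sm)\rfloor$, so that $n\ll L\le n$. Select two families of $sL$ groups of $m$ indices, all groups being disjoint. Take an independent copy $(\bar Z_j,\bar f_j)$ of the sample. In each group, let a fair coin choose between the sample and its copy. This does not change the law of $T_*$.

Arrange the coins of the two families into vectors $\vartheta_j,\vartheta'_k\in\{0,1\}^s$, $1\le j,k\le L$. Given both samples, the statistic has the form

$$\frac mN\sum_{j,k}\langle\vartheta_j,\mathbb A_{jk}\vartheta_k'\rangle+g(\vartheta)+g'(\vartheta'),\qquad\mathbb A_{jk}=\big(\phi(Y_{jl},Y'_{kl'})\big)_{l,l'\le s}.$$

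Here each $Y$ or $Y'$ equals $m^{-1/2}\sum(Z_i-\bar Z_i)$, summed over the corresponding group.

*Many of the matrices are well conditioned.* The vectors $Y,Y'$ are independent and have covariance $2\mathbb I$. The Cauchy–Binet formula gives

$$\mathbf E(\det\mathbb A_{11})^2=4^s(s!)^2\sum_{i_1<\dots<i_s}q_{i_1}^2\cdots q_{i_s}^2\ge4|q_s|^{2s}.$$

We also have $\mathbf E|\mathbb QY|^4\ll1+K/m$ and $\mathbf E|\mathbb QZ_1|^3\ll\sqrt K$. Two applications of Rosenthal's inequality give

$$\mathbf E|\phi(Y,Y')|^3\ll\mathbf E|\mathbb QY|^3+m^{-1/2}\mathbf E|\mathbb QZ_1|^3+K/m\ll1.$$

Each product in the expansion of a determinant has independent factors, so $\mathbf E|\det\mathbb A_{11}|^3\ll1$. Hölder's and Markov's inequalities now yield

$$\mathbf P\{|\det\mathbb A_{11}|\ge|q_s|^s\}\gg|q_s|^{6s},\qquad\mathbf P\{|\mathbb A_{11}|>y\}\ll y^{-3}.$$

Hence there are $b\lesssim1$ and $p$ with $1/p\lesssim1$ such that $|\mathbb A_{jk}|,|\mathbb A_{jk}^{-1}|\le b$ with probability at least $p$. Call such a pair $(j,k)$ good.

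The proportion of good pairs is a function of $2L$ independent elements, each of which can change it by at most $1/L$. By the bounded differences inequality, it is at least $p/2$ outside an event of probability

$$\exp\{-p^2L/4\}\lesssim n^{-3}.$$

This event is negligible in both (4.1) and (4.2). Fix samples outside it. Then at least $pL/4$ indices $k$ each belong to at least $pL/4$ good pairs. Let $\nu$ be the largest even integer not exceeding $pL/4$. Select $\nu$ such indices $k$, and $\nu$ good partners $j$ for each. The selection does not depend on $t$.

*Reduction to theta series.* Let $t>0$, and put $r=\sqrt\nu$ and $u=tm/(2\pi N)$. Then

$$n\lesssim r^2\le n,\qquad t/(2\pi n)\le u\le t/n.\tag{5.2}$$

Let $J(t)$ be the modulus of the conditional characteristic function. Write $C(y)=\prod_{l\le s}|\cos\pi uy_l|$, and let $\tilde\vartheta_j$ be the difference of two independent copies of $\vartheta_j$. The Cauchy–Schwarz inequality in $\vartheta'$, followed by Hölder's inequality, gives

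$$J^2\le\mathbf E\prod_{k=1}^LC\Big(\sum_j\mathbb A_{jk}^{\top}\tilde\vartheta_j\Big)\le\prod_{k\text{ selected}}\Big(\mathbf E\,C^\nu\Big(\sum_j\mathbb A_{jk}^\top\tilde\vartheta_j\Big)\Big)^{1/\nu}.$$

Let $V\in\mathbb Z^s$ have independent centered binomial coordinates with parameters $\nu$ and $1/2$. Then $C^\nu(y)=\mathbf E\,\mathrm e\{2\pi u\langle y,V\rangle\}$. Integrate first over $\tilde\vartheta$ and use Hölder's inequality again:

$$\mathbf E\,C^\nu\Big(\sum_j\mathbb A_{jk}^\top\tilde\vartheta_j\Big)=\mathbf E\prod_{j=1}^LC^2(\mathbb A_{jk}V)\le\prod_{j\text{ selected}}\big(\mathbf E\,C^{2\nu}(\mathbb A_{jk}V)\big)^{1/\nu}.$$

We have $\mathbf P\{V=v\}\ll r^{-s}\exp\{-|v|^2/r^2\}$ and $\cos^{2\nu}\pi y\le\sum_{w\in\mathbb Z}\exp\{-\nu(y+w)^2\}$. Thus $\mathbf E\,C^{2\nu}(\mathbb AV)\ll\Theta_{\mathbb A}(u)$. Take square roots, and only then bound the geometric mean by the arithmetic mean. This gives

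$$J(t)\ll\nu^{-2}\sum_{(j,k)\text{ selected}}\Theta_{\mathbb A_{jk}}(u)^{1/2}.$$

By (5.2), the first part of Lemma 5.1 and the bound $J\le1$ give (4.1). In (4.2), the range $u\le1/r$ contributes $\lesssim n^{-s/4}$, again by the first part. The range $u\geq1/r$ contributes $\lesssim r^{-2}\lesssim1/n$, by the second part. □

## 6. Expansions of characteristic functions

In this section we prove Lemma 4.2. Fix $t\ne0$ and write

$$\mathbb H=t\mathbb Q/N,\quad f=ta/\sqrt N,\quad h(x,y)=\langle\mathbb Hx,y\rangle,\quad\lambda(x)=\sqrt N|\mathbb Hx|,\quad\mathscr E=(t^2+t^4)/n.$$

We shall use the functions

$$\omega(u)=\min\{|u|^3;|u|^4\},\qquad\rho_r(z)=e^{iz}-\sum_{k<r}\frac{(iz)^k}{k!},$$

and, on $\mathbb R^d\times\mathbb R$,

$$\Phi(y,v)=\mathrm e\{\tfrac12h(y,y)+\langle f,y\rangle-v\}.$$

Put $[x]=(x,\frac12h(x,x))$. Then $\hat F(t)=\mathbf E\Phi([X_1]+\dots+[X_N])$, and

$$\Phi\big((y,v)+[x]\big)=\Phi(y,v)\,\mathrm e\{\langle f+\mathbb Hy,x\rangle\}.\tag{6.1}$$

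### Gaussian integration

For $\tau\in\{1/2,1\}$, let $\Phi_\tau(y,v)=\mathbf E\Phi(y+\sqrt{\tau N}G,v)$. Put

$$p=f+\mathbb Hy,\qquad\mathbb B=(\mathbb I-i\tau N\mathbb H)^{-1},\qquad\ell=\sqrt N|\mathbb Bp|.$$

Computing the Gaussian integral gives

$$\Phi_\tau=\Phi\cdot\prod_j(1-i\tau tq_j)^{-1/2}\cdot\exp\{-\tau N\langle\mathbb Bp,p\rangle/2\}.$$

Since $\operatorname{Re}\langle\mathbb Bp,p\rangle=|\mathbb Bp|^2$, it follows that

$$|\Phi_\tau(y,v)|\lesssim\varkappa\exp\{-\ell^2/4\}.\tag{6.2}$$

The same formula and the identity $\mathbb B=\mathbb I+i\tau N\mathbb H\mathbb B$ give

$$\Phi_\tau\big((y,v)+[ux]+[\bar u\bar x]\big)=\Phi_\tau(y,v)\,g_x(u)\,g_{\bar x}(\bar u)\,\mathrm e\{u\bar u\,\tilde h(x,\bar x)\},\tag{6.3}$$

where $g_x(u)=\exp\{iu\tilde z(x)-u^2\mu(x)\}$ and

$$\tilde z(x)=\langle\mathbb Bp,x\rangle,\qquad\mu(x)=\tfrac12\tau N\langle\mathbb{BH}x,\mathbb Hx\rangle,\qquad\tilde h(x,\bar x)=\langle\mathbb{BH}x,\bar x\rangle.$$

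We have $|\mathbb B|\le1$ and $|\mathbb{BH}|\le2/N$. Furthermore,

$$\mathbf E|\tilde z(X)|^2=\ell^2/N,\quad|\tilde z(x)-\langle p,x\rangle|\le\ell\lambda(x),\quad|\mu|\le\lambda^2,\quad\operatorname{Re}\mu\ge0,\tag{6.4}$$

$$|\tilde h(x,\bar x)-h(x,\bar x)|\le\lambda(x)\lambda(\bar x),\qquad\mathbf E|\tilde h(x,X)|^2\le\lambda^2(x)/N.\tag{6.5}$$

The gain over (1.4) comes from the first relation in (6.4) and from the bound on $|\mathbb{BH}|$. Neither contains a power of $t$, and powers of $\ell$ are absorbed by (6.2).

*Proof of (4.3).* Take $\tau=1$ and $(y,v)=(0,\frac N2\operatorname{tr}\mathbb H)$. Then $\hat F_0=\Phi_1(y,v)$, and (6.2) gives the first bound. By (6.1) and (6.3),

$$\hat F_1=\frac N6\hat F_0\,\mathbf Eg_X'''(0),\qquad g_x'''(0)=(i\tilde z)^3-6i\tilde z\mu.$$

The Cauchy–Schwarz inequality and (6.4) give

$$\mathbf E|g_X'''(0)|\ll\frac\ell{\sqrt N}\big(\mathbf E|\tilde z(X)|^4+\mathbf E\lambda^4(X)\big)^{1/2}\ll\frac{\ell(1+\ell)^2t^2\sqrt K}{N^{3/2}}.$$

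Now apply (6.2). □

For the rest of the section, $n\ge100$ and $|t|\le n^{1/4}$. In particular, $\mathscr E\le2$.

### An interpolation

Put $X^\circ=X\mathbf 1\{\lambda(X)\le1\}$. For $0\le\theta\le1$, let $M^\theta$ be the sum of two independent processes:

- a Brownian motion with covariance $\mathbb I-\frac\theta2\mathbf EX^\circ(X^\circ)^\top\ge\frac12\mathbb I$;
- a compensated compound Poisson process with rate $\theta/8$ and jumps distributed as $2X^\circ$.

The vector $M_1^\theta$ has mean zero and identity covariance. The third moments of $M_1^1$ equal those of $X^\circ$.

Let $V^\theta$ be half the trace of $\mathbb H$ times the quadratic variation matrix of $M^\theta$. Then $(M^\theta,V^\theta)$ is a Lévy process. Define

$$\psi(\theta)=\mathbf E\Phi(M_N^\theta,V_N^\theta).$$

Clearly $\psi(0)=\hat F_0(t)$. By Taylor's formula, (4.4) follows from the three bounds

$$|\hat F(t)-\psi(1)|\lesssim\varkappa\mathscr E,\tag{6.6}$$

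$$|\psi'(0)-\hat F_1(t)|\lesssim\varkappa\mathscr E,\tag{6.7}$$

$$|\psi''(\theta)|\lesssim\varkappa\mathscr E,\qquad0\le\theta\le1.\tag{6.8}$$

To compute the derivatives, define

$$\mathscr D_ug=g(2)-g(0)-2g'(0)-2g''(0),\qquad\mathscr AW(y,v)=\tfrac18\mathbf E\,\mathscr D_uW\big((y,v)+[uX^\circ]\big).$$

The generator of $(M^\theta,V^\theta)$ is that of $(M^0,V^0)$ plus $\theta\mathscr A$. Consequently,

$$\frac d{d\theta}\mathbf EW(M_N^\theta,V_N^\theta)=N\,\mathbf E\mathscr AW(M_N^\theta,V_N^\theta).\tag{6.9}$$

For exponentials $W$, this follows from the Lévy–Khintchine formula. It extends to smooth compactly supported $W$ by Fourier inversion. All moments of the process are bounded uniformly in $\theta$, so a cutoff extends it to smooth functions with polynomially bounded derivatives. These include $\Phi$ and $\mathscr A\Phi$.

### Moment bounds and a splitting lemma

Call a random vector *admissible* if it is distributed as $X$ or as some $M_1^\theta$. Treating the Gaussian and Poisson parts separately, we see that an admissible $Y$ satisfies

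$$\mathbf E|\mathbb QY|^4\ll\gamma_{2,2},\qquad\mathbf E|\langle y,Y\rangle|^k\ll\mathbf E|\langle y,X\rangle|^k\quad(k=3,4;\ y\in\mathbb R^d).$$

Hence, for independent admissible $Y$ and $\bar Y$,

$$\mathbf E\langle f,Y\rangle^4+\mathbf E\lambda^4(Y)+N\mathbf E|h(Y,\bar Y)|^3\ll\mathscr E/N.\tag{6.10}$$

Admissible laws also satisfy the hypotheses of Lemma 4.1.

Let $\xi_j$ be independent centered real variables, and put $S_k=\sum\mathbf E|\xi_j|^k$. We claim that

$$\mathbf E\omega\Big(\sum\xi_j\Big)\ll S_2^2+S_3.$$

To prove this, split each $\xi_j$ at $|\xi_j|=1$ and center both parts. Use $\omega(u+v)\ll u^4+|v|^3$, with $u$ the sum of the bounded parts and $v$ the sum of the others. Rosenthal's inequality gives the bound $c(S_2^2+S_3+\min\{S_2;S_3\}^{3/2})$, and the last term is at most $S_2^2+S_3$.

Apply the claim conditionally on $Y$. For independent admissible vectors and $m\le N$, we obtain

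$$\mathbf E\omega\big(h(Y,Y_1+\dots+Y_m)\big)\ll\mathscr E/N.\tag{6.11}$$

The same proof applies if the covariances of the Gaussian parts of the $Y_j$ are decreased.

Now consider $N-1$ or $N$ independent pairs $(Y_j,V_j)$, where the $Y_j$ are admissible and have at most two different laws. Partition the indices into sets $\Omega_1,\dots,\Omega_5$, each containing at least $N/20$ indices for which the $Y_j$ have a common law. Put

$$\Phi_*=\Phi\Big(\sum Y_j,\sum V_j\Big),\qquad z_0(x)=\langle f,x\rangle,\qquad z_k(x)=\sum_{j\in\Omega_k}h(x,Y_j),$$

and let $z=\sum_{k=0}^5z_k$ and $\zeta=\sum_{k=0}^5|z_k|$. Let $Y$ be admissible and independent of these pairs. Then (6.10), (6.11) and $\zeta^3\le\omega(\zeta)+1$ imply

$$\mathbf E\omega(\zeta(Y))+\mathbf E\zeta^3(X)\mathbf 1\{\lambda(X)>1\}\ll\mathscr E/N.\tag{6.12}$$

**LEMMA 6.1.** *Fix $x$, and write $z=z(x)$ and $\zeta=\zeta(x)$. For $r=2,4$,*

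$$|\mathbf E\Phi_*\mathrm e\{z\}|\lesssim\varkappa,\qquad|\mathbf E\Phi_*z^3|\lesssim\varkappa\,\mathbf E\zeta^3,\qquad|\mathbf E\Phi_*\rho_r(z)|\lesssim\varkappa\,\mathbf E\min\{\zeta^{r-1};\zeta^r\}.$$

*Proof.* Let $P$ be a function of at most four of the $z_k$, and let $J\subset\{0,\dots,5\}$. Some $\Omega_k$ is not involved in $P$. Condition on all pairs except those in $\Omega_k$ for which the $Y_j$ have the common law. Then (4.1) gives

$$\Big|\mathbf E\,\Phi_*P\,\mathrm e\Big\{\sum_{k\in J}z_k\Big\}\Big|\lesssim\varkappa\,\mathbf E|P|.\tag{6.13}$$

This proves the first assertion. The second follows on expanding the cube.

For the third, write $u_I=\prod_{k\in I}(\mathrm e\{z_k\}-1)$, so that $\mathrm e\{z\}=\sum_Iu_I$. Group the sets with $|I|\ge r$ according to their $r$ smallest elements. This gives

$$\rho_r(z)=\sum_{|I|=r}u_I\,\mathrm e\Big\{\sum_{k>\max I}z_k\Big\}+R(z_0,\dots,z_5),$$

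where $R$ is a sum of functions of fewer than $r$ variables. Both $|\rho_r(z)|$ and $|u_I|$, for $|I|=r$, are $\ll\min\{\zeta^{r-1};\zeta^r\}$ at all real arguments. Hence so is $|R|$.

Let $R_J$ be $R$ with the variables outside $J$ set to zero. It obeys the same bound. Inclusion–exclusion gives

$$R=\sum_{|I|<r}\sum_{J\subset I}(-1)^{|I\setminus J|}R_J.$$

Now apply (6.13) to each term. □

*Proof of (6.6).* Replace the pairs $[X_j]$, one at a time, by independent copies of $(Y,V)=(M_1^1,V_1^1)$. Let $\Phi_*$ and $z$ refer to the other $N-1$ pairs. One replacement changes the expectation by

$$\mathbf E\Phi_*\big(\mathrm e\{z(Y)+D\}-\mathrm e\{z(X)\}\big),\qquad D=\tfrac12h(Y,Y)-V=\int_0^1h(M^1_{u-},dM^1_u).$$

The martingale property and the Itô isometry give

$$\mathbf ED=0,\qquad\mathbf EDY=0,\qquad\mathbf ED^2=t^2/(2N^2)\le\mathscr E/N.$$

With $z=z(Y)$, write

$$\mathrm e\{z+D\}-\mathrm e\{z\}=iD(1+iz)+iD\rho_2(z)+\mathrm e\{z\}\rho_2(D).$$

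The first term has mean zero given the other pairs. To the last two terms apply Lemma 6.1, conditionally on $(Y,V)$. Since $\min\{\zeta;\zeta^2\}^2\le\omega(\zeta)$, they contribute

$$\lesssim\varkappa\big(\mathbf ED^2+\mathbf E\omega(\zeta(Y))\big)\ll\varkappa\mathscr E/N.$$

It remains to compare $\mathrm e\{z(Y)\}$ with $\mathrm e\{z(X)\}$. By the matching of moments, the conditional mean of their difference, given the other pairs, equals that of

$$\rho_4(z(Y))-\rho_4(z(X))-\tfrac16(iz(X))^3\mathbf 1\{\lambda(X)>1\}.$$

Lemma 6.1 and (6.12) again give a contribution $\lesssim\varkappa\mathscr E/N$. Sum over the $N$ replacements. □

*Proof of (6.7).* Let $\Phi_*$ and $z$ refer to $N$ independent copies of $(M_1^0,V_1^0)$. By (1.3), (6.1) and (6.9),

$$\hat F_1(t)=\frac N6\mathbf E\Phi_*(iz(X))^3,\qquad\psi'(0)=\frac N8\mathbf E\Phi_*\rho_3(z(2X^\circ)).$$

Therefore

$$\psi'(0)-\hat F_1(t)=\frac N8\mathbf E\Phi_*\rho_4(z(2X^\circ))-\frac N6\mathbf E\Phi_*(iz(X))^3\mathbf 1\{\lambda(X)>1\}.$$

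Apply Lemma 6.1 and (6.12), using $\zeta(2X^\circ)\le2\zeta(X)$. □

*Proof of (6.8).* In distribution, $M_N^\theta=\sqrt{N/2}\,G+M'$, where $G$ is independent of $(M',V_N^\theta)$. The operator $\mathscr A$ commutes with translations, so (6.9) gives

$$\psi''(\theta)=N^2\,\mathbf E\mathscr A^2\Phi_{1/2}(M',V_N^\theta).$$

Put

$$\varrho(y)=\mathbf E\omega(\langle f+\mathbb Hy,X\rangle)+\mathscr E/N.$$

By (6.10), (6.11) and the sentence following (6.11), $\mathbf E\varrho(M')\ll\mathscr E/N$. It therefore suffices to prove that

$$|\mathscr A^2\Phi_{1/2}(y,v)|\lesssim\varkappa\,\varrho(y)/N.\tag{6.14}$$

Fix $(y,v)$ and use (6.3) with $\tau=1/2$. Write $A\preceq B$ for $A\le ce^{c\ell}B$. In view of (6.2), it is enough to show that

$$\big|\mathbf E\,\mathscr D_u\mathscr D_{\bar u}\big[g_x(u)g_{\bar x}(\bar u)\mathrm e\{u\bar u\tilde h\}\big]\big|\preceq\varrho/N.\tag{6.15}$$

Here and below $x,\bar x$ are independent copies of $X^\circ$, and $\tilde h=\tilde h(x,\bar x)$.

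Let $r_j(x)=g_x(2)-\sum_{k<j}2^kg_x^{(k)}(0)/k!$. Expand $\mathrm e\{u\bar u\tilde h\}$ up to its quadratic term. The remainder vanishes to third order on both axes, so the variable under the expectation in (6.15) equals

$$r_3(x)r_3(\bar x)+4i\tilde h\,r_2(x)r_2(\bar x)-8\tilde h^2r_1(x)r_1(\bar x)+g_x(2)g_{\bar x}(2)\rho_3(4\tilde h).\tag{6.16}$$

Put $A=|\tilde z|+\lambda$ and $w=\min\{A;A^2\}$. Since $\lambda(x)\le1$, (6.4) gives $|g_x(u)|\le e^{2\ell}$ on $[0,2]$. We claim that

$$|r_1|^2\preceq w,\qquad|r_2|\preceq w,\qquad|r_3|\preceq|\tilde z|w+\lambda^4.\tag{6.17}$$

For $A\le2$ this follows from Taylor's formula, because on $[0,2]$

$$|g_x'|\preceq A,\qquad|g_x''|\preceq A^2,\qquad|g_x'''|\preceq|\tilde z|^3+|\tilde z|\lambda^2+\lambda^4.$$

For $A>2$ we have $1<|\tilde z|\le w$. Bounding each term of $r_j$ separately then gives $|r_j|\preceq|\tilde z|^{j-1}$, which proves (6.17) in this case too.

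Also $A\le|\langle p,x\rangle|+(1+\ell)\lambda$ by (6.4). Thus (6.10) gives

$$\mathbf Ew^2\le\mathbf E\omega(A)\preceq\varrho.$$

We now bound the expectations of the four terms in (6.16).

For the first term, the Cauchy–Schwarz inequality, (6.4) and $\mathscr E\le2$ give

$$|\mathbf Er_3|^2\preceq\mathbf E|\tilde z|^2\,\mathbf Ew^2+(\mathbf E\lambda^4)^2\preceq\varrho/N.$$

For the second, let $b=\mathbf Er_2(X^\circ)X^\circ=\mathbf Er_2(X^\circ)X$; the two expressions agree because $r_2(0)=0$. Bessel's inequality gives $|b|^2\le\mathbf E|r_2|^2$. Hence

$$|\mathbf E\tilde h\,r_2(x)r_2(\bar x)|=|\langle\mathbb{BH}b,b\rangle|\le\frac2N\mathbf E|r_2|^2\preceq\varrho/N.$$

For the third, the symmetry of $\tilde h$ and (6.5) give

$$\mathbf E|\tilde h|^2|r_1(x)r_1(\bar x)|\le\mathbf E|\tilde h|^2|r_1(x)|^2\preceq N^{-1}\mathbf E\lambda^2w\le N^{-1}\mathbf E(\lambda^4+w^2)\preceq\varrho/N.$$

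For the fourth, (6.5) gives $|\operatorname{Im}\tilde h|\le1$, so $|\rho_3(4\tilde h)|\ll|\tilde h|^3$. By (6.5) and Young's inequality,

$$|\tilde h|^3\le|h(x,\bar x)|^3+3|\tilde h|^2\lambda(x)\lambda(\bar x).$$

Therefore

$$\mathbf E|\tilde h|^3\le\mathbf E|h(X,\bar X)|^3+3N^{-1}\mathbf E\lambda^4(X)\ll\mathscr E/N^2\le\varrho/N.$$

This proves (6.15), and hence (6.8). The proofs of Lemma 4.2 and Theorem 1.2 are complete. □
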